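# Testing the Mean Matrix in Transposable Data with Unknown Column Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transposable data, each of $N$ independent subjects contributes an $r\times c$ matrix. An existing test assesses whether the column means are constant within predefined groups. We study the hypothesis that *some* partition into at most $g$ groups has this property. We assume only a known bound on the largest eigenvalue of the covariance matrix, and we measure departures by the smallest within-group sum of squares. For fixed $g$, $r$ and $N$, and $c\to\infty$, there are two exact thresholds. Departures of smaller order than $c$ are uniformly detectable if and only if $N\ge 2g$. The rate $c^{1-1/(2g)}$, which cannot be improved even under independent normal noise, is attainable if and only if $N\ge\max(2g,4g-6)$. For arbitrary $r$ and large $c$, the minimax rate is $\{\sqrt{rc}+c^{1-1/(2g)}\}/N$ once $N$ exceeds a term of order $g+\log\log\min(r,c)$.

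## 1 Introduction

A data matrix is called transposable when both its rows and its columns index variables of interest (Allen and Tibshirani, 2010). Gene expression levels recorded in several tissues of one subject are a typical example. Such studies have few subjects, and the entries of each matrix are dependent. Touloumis, Tavaré and Marioni (2015) gave a nonparametric test of the hypothesis that the column means agree within given groups. For experiments that do not dictate the groups, they suggested forming them from pairwise tests. We ask whether the existence of the groups can be tested directly, and how many subjects this takes.

In mathematical terms, let $X_1,\dots,X_N$ be i.i.d. $r\times c$ matrices with mean $M$. Each partition of the columns defines a projection matrix $P$ such that $MP$ has its columns centred at their group averages. The test just mentioned is based on an unbiased estimator of $\mathrm{tr}(M^TMP)$. Put
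$$\Delta_g(M)=\min_P\ \mathrm{tr}(M^TMP),$$
where the minimum is over partitions into at most $g$ groups. This is the squared Frobenius distance from $M$ to the matrices with at most $g$ distinct columns. We consider
$$\mathrm H_0:\ \Delta_g(M)=0\quad\text{vs.}\quad \mathrm H_1:\ \Delta_g(M)>0. \tag{1}$$

To see the difficulty, take $r=1$, $N=2$, $M=0$ and independent standard normal noise. For fixed $P$, the estimator $\mathrm{tr}(X_1^TX_2P)$ is of order $\sqrt c$. For the partition given by the signs of $X_1+X_2$, it is close to $-c/\pi$. Minimizing over partitions thus introduces a bias of order $c$. Nor can one simply estimate the groups from some subjects and test them on the others, because misplaced columns make the tested hypothesis false even under $\mathrm H_0$.

We instead search over the $g$ possible group means, without assigning columns to groups. Our main contribution is to determine the required number of subjects under a covariance bound alone, for fixed $g$ and $r$ and $c\to\infty$. Exactly $2g$ subjects are needed to detect departures of smaller order than $c$. Exactly $\max(2g,4g-6)$ are needed to attain the normal-theory rate. The two numbers differ for $g\ge4$, because rare outliers from one distant group can conceal the structure of all the others. With more subjects, we also obtain the minimax rate for arbitrary $r$.

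The closest earlier work concerns mixtures. Lindsay (1989) used moments to characterize the number of components. Teicher (1963) and Vandermeulen and Scott (2019) determined how many replicates identify a finite mixture, and our threshold $2g$ has the same origin. Under (1), however, the columns may be dependent and each may have its own noise distribution, so the data need not form a finite mixture. Wu and Yang (2020) and Doss et al. (2023) found optimal estimation rates for independent observations from normal mixtures. We borrow their use of moment matching and of low-dimensional projections. Patton and Weller (2023) test for a single group by sample splitting. Under a covariance assumption alone, Aden-Ali et al. (2026) found sample size thresholds for attaining normal-theory rates in a different problem, the estimation of a mean in $\ell_p$ norm. We know of no earlier minimax result for (1) under dependence, and of no counterpart of the threshold $4g-6$.

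Section 2 states the results and constructs the test. Section 3 gives the examples that prove the lower bounds, and Section 4 discusses what remains open. The upper bounds are proved in the appendices.

## 2 Test Statistics for Unknown Column Groups

Consider the nonparametric model
$$X_i=M+W_i,\qquad \mathrm E[W_i]=0,\qquad \mathrm{cov}[\mathrm{vec}(W_i)]\preceq\sigma^2I_{rc}, \tag{2}$$
where $W_1,\dots,W_N$ are i.i.d. and $\sigma$ is known. Nothing else is assumed about the noise, the group sizes or the distances between groups.

Fix $\alpha\in(0,1/2)$. The *separation* $\rho$ is the infimum of those $t$ for which some test has size at most $\alpha$, and power at least $1-\alpha$ whenever $\Delta_g(M)\ge t$, uniformly over model (2). Let
$$N_g=\max(2g,\,4g-6).$$

**Theorem 1.** *Under model (2), fix $g$, $r$, $N$ and $\alpha$, and let $c\to\infty$.*

*(a) If $N<2g$, then $\rho\asymp\sigma^2c$.*

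*(b) If $2g\le N<N_g$, then, with $\eta=\{(4g+4)(4g+1)^g\}^{-1}$,*
$$\sigma^2c^{1-1/(6g-6-N)}\lesssim\rho\lesssim\sigma^2c^{1-\eta}.$$

*(c) If $N\ge N_g$, then $\rho\asymp\sigma^2c^{1-1/(2g)}$.*

*Consequently, $\rho=o(\sigma^2c)$ if and only if $N\ge2g$, and $\rho\asymp\sigma^2c^{1-1/(2g)}$ if and only if $N\ge N_g$.*

We now construct the test for part (c). Take $\sigma=1$, $N=N_g$ and $r=1$; Lemma 4 in Appendix A reduces any fixed $r$ to this case. Write $X_{ib}=\mu_b+W_{ib}$. For candidate group means $\theta=(\theta_1,\dots,\theta_g)$, the statistic
$$G(\theta)=\sum_{b=1}^c\prod_{k=1}^g(X_{2k-1,b}-\theta_k)(X_{2k,b}-\theta_k)$$
is unbiased for $\sum_b\prod_k(\mu_b-\theta_k)^2$, which vanishes for some $\theta$ exactly when $\mathrm H_0$ holds. Its variance is unbounded as the groups move apart. We therefore bound one pair of factors, and use the remaining $j=N_g-2g$ subjects to localize the sum.

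Let $A$, $A_1$ and $A_2$ be large constants, chosen in that order. Put $\langle x\rangle=1+|x|$, $\delta=c^{-1/(4g)}$ and $L=A_1/\delta$. Given $k\le g$ and an integer $z$, let $y$ be the multiple of $L$ nearest to $\theta_k$, and set
$$\psi(x)=L\arctan\frac{x-y}{L},\qquad \phi(x)=\psi(x)-\psi(\theta_k),\qquad w_b=\prod_{i>2g}1\{|X_{ib}-z|\le A+1\}.$$
Define
$$G_{k,z}(\theta)=\sum_b w_b\,\phi(X_{2k-1,b})\phi(X_{2k,b})\prod_{i\ne k}(X_{2i-1,b}-\theta_i)(X_{2i,b}-\theta_i),$$
together with the scale factors
$$\ell=\langle z-\theta_k\rangle,\qquad a_i=\delta+|\theta_i-\theta_k|+(\ell-2)_+,\qquad \Lambda=\prod_{i\ne k}a_i^2 .$$
Call $(k,z)$ *admissible* if $\ell\le2$ when $g\le3$, or if $\ell\le2L$ when $g\ge4$. The test rejects $\mathrm H_0$ unless some $\theta$ satisfies both
$$\sum_b\ \min_{i\le2g}\ \min_{k\le g}|X_{ib}-\theta_k|^{4g}\le Ac \tag{3}$$
and
$$G_{k,z}(\theta)\le A_2\,c\delta^2\Lambda/\ell^2\quad\text{for all admissible }(k,z). \tag{4}$$

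When $r$ is large, we precede this test by a test of rank and a data-driven reduction of the number of rows. These are described in Appendix B and give the following result.

**Theorem 2.** *Under model (2), there are constants $C$ and $c_0$, depending only on $g$ and $\alpha$, such that for all $r\ge1$, $c\ge c_0$ and $N\ge10g+7\log_2\log_2\{2\min(r,c)\}$,*
$$\frac{\sigma^2}{CN}\left\{\sqrt{rc}+c^{1-1/(2g)}\right\}\le\rho\le\frac{C\sigma^2}{N}\left\{\sqrt{rc}+c^{1-1/(2g)}\right\}.$$
*The lower bound holds for every $N$, even under independent normal noise.*

### 2.1 Remarks

The term $\sigma^2\sqrt{rc}/N$ is the detection rate for predefined groups. Under the conditions of Theorem 2, not knowing the groups therefore costs only a constant factor precisely when $r\gtrsim c^{1-1/g}$.

For fixed $r$ and $N$, the second threshold disappears if the entries of $M$ lie in a known fixed interval $[-B,B]$. Indeed, for $r=1$ each coefficient of the polynomial $G$ then has variance $O(c)$, while $\mathrm E[G(\theta)]\ge c(\Delta_g/c)^g$ by Jensen's inequality. Rejecting when the minimum of $G$ over $[-B,B]^g$ exceeds $C\sqrt c$ attains the rate $c^{1-1/(2g)}$ with $2g$ subjects. Lemma 4 extends this to fixed $r$.

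By transposition, the results also apply to groups of rows. For example, take eight subjects, a fixed number of tissues and a growing number of genes. Up to three groups of genes can then be tested at the normal-theory rate, and four only at a slower rate. For five or more, no test uniformly detects departures that vanish per gene.

## 3 Three Examples

These examples prove all the lower bounds. Take $\sigma=1$. In each example we draw the distribution of $X_1$ from one of two priors, the first supported on $\mathrm H_0$. Suppose that the two resulting laws of the sample are within total variation $\varepsilon$, and that $\Delta_g\ge t$ with probability at least $1-\varepsilon$ under the second prior. If $2\varepsilon<1-2\alpha$, then $\rho\ge t$. For i.i.d. columns, the first requirement holds if the $\chi^2$ divergence per column is at most $\kappa/c$, with $\kappa$ a small constant.

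Let $\nu$ be uniform on $[0,1]$. Let $\nu_k$ be its $k$-point Gauss quadrature, a probability measure with the same moments up to order $2k-1$. We use the following observation. If $g+1$ intervals at mutual distances at least $s$ each contain a fixed proportion of the entries of a row, then that row has $\Delta_g\gtrsim cs^2$. Unless stated otherwise, only the first row has a nonzero mean, and the other rows have the same law under both priors.

### 3.1 Binary responses

Draw the $\mu_b$ independently from $\nu_g$ or from $\nu$, and let the $X_{ib}$ be independent Bernoulli$(\mu_b)$ variables. The law of a column's $N$ responses depends only on the first $N$ moments of the prior. For $N<2g$ the two laws coincide. Under $\nu$ we have $\Delta_g\gtrsim c$ with probability tending to one. This proves the lower bound in Theorem 1(a).

### 3.2 One distant group

Let $2g\le N<4g-6$, let $k=g-1$, and let $\epsilon>0$ be small. Let the $X_{ib}$ be independent, each equal to $\epsilon^{-1/2}$ times a Bernoulli$(p_b)$ variable. For $\lambda\in\{\nu_k,\nu\}$, let $m_\lambda\in[1/4,1/2]$ be the mass of the measure $\frac14(1+\epsilon x)^N\lambda(dx)$. Independently for each column, draw $p_b$ as follows.

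- With probability $m_\lambda$, draw $x$ from this measure, normalized, and put $p_b=\epsilon x/(1+\epsilon x)$.
- Otherwise put $p_b=1-\epsilon$.

All variances are at most one, and $\lambda=\nu_k$ gives at most $g$ distinct means. A given response pattern with $s$ successes has probability
$$\tfrac14\epsilon^s\int x^s\lambda(dx)+(1-m_\lambda)(1-\epsilon)^s\epsilon^{N-s}.$$
The first terms for the two priors agree when $s<2k$, and otherwise differ by at most $\epsilon^s$. The two masses $m_\lambda$ differ by $O(\epsilon^{2k})$. Bounding each denominator below by the second term gives
$$\chi^2\lesssim\epsilon^{4k}+\sum_{s=2k}^N\epsilon^{2s-(N-s)}\lesssim\epsilon^{6g-6-N}.$$
Under $\nu$ we have $\Delta_g\gtrsim c\epsilon$ with probability tending to one. Taking $\epsilon$ to be a small multiple of $c^{-1/(6g-6-N)}$ proves the lower bound in Theorem 1(b).

### 3.3 Normal responses

Let the noise be independent standard normal, so that $\sqrt N\bar X$ is sufficient. First put $\sqrt N\mu_b=a(x_b-1/2)$, where $a\le1$ and the $x_b$ are drawn from $\nu_g$ or $\nu$. By Jensen's inequality, the null density of $\sqrt N\bar X_b$ is at least $e^{-a^2/2}$ times the standard normal density. Expansion in Hermite polynomials, as in Wu and Yang (2020), then gives
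$$\chi^2\le e^{a^2/2}\sum_{m\ge2g}(2a^m)^2/m!\lesssim a^{4g}.$$
Taking $a^{4g}$ to be a small multiple of $1/c$ yields $\rho\gtrsim c^{1-1/(2g)}/N$.

Next compare $M=0$ with a matrix of independent $\mathrm N(0,a/N)$ entries. The Kullback–Leibler divergence is at most $rca^2/4$. By the observation above and Markov's inequality, with probability tending to one as $c\to\infty$, uniformly in $r$, at least half of the rows have $\Delta_g\gtrsim ca/N$. Also, $\Delta_g(M)$ is at least the sum of its values over the rows. Taking $a=\kappa/\sqrt{rc}$ yields $\rho\gtrsim\sqrt{rc}/N$. This proves the lower bounds in Theorems 1(c) and 2.

## 4 Discussion

Under a covariance bound, the existence of column groups can be tested without finding them. For a fixed number of rows, we determined the exact numbers of subjects needed to improve on the rate $c$ and to attain the normal-theory rate.

Three questions remain. We have not determined the exact exponent for $2g\le N<4g-6$, a range that is empty when $g\le3$. We do not know whether the iterated logarithm in Theorem 2 is necessary. Finally, the noise in Section 3.2 has unbounded kurtosis, so fewer than $4g-6$ subjects may suffice under uniform versions of the moment conditions of Touloumis et al. (2015).

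The tests require $\sigma$, involve a search over $\theta$ and use conservative constants. They establish rates, and we have not studied them numerically.

## Appendix A: Upper Bounds in Theorem 1

Take $\sigma=1$. For part (a), reject when $\Delta_g(X_1)>rc/\alpha$. This works because $\Delta_g^{1/2}$ is 1-Lipschitz and $\mathrm E\|W_1\|_F^2\le rc$.

From now on $c$ is large, and $C$ denotes constants that do not depend on $c$, $M$ or the noise law. An event holds *with high probability* if its failure probability can be made smaller than any prescribed constant by enlarging the constants. We intersect only boundedly many such events.

Until Section A.4,  $r=1$. Write $e_b=\min_k|\mu_b-\theta_k|$, so that $\sum_be_b^2\ge\Delta_g$ for every $\theta$.

### A.1 Preliminary lemmas

**Lemma 1.** *Let $\mathcal V\subset\mathbb R^c$ be a subspace of dimension $d$, let $\omega_b\ge0$, and read $0/0$ as $0$.*

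*(i) If $(Y_b)_b$ is independent of $W_i$ and $\mathrm E[Y_b^2]\le\omega_b$, then*
$$\mathrm E\sup_{f\in\mathcal V}\frac{(\sum_bf_bY_bW_{ib})^2}{\sum_b\omega_bf_b^2}\le d.$$

*(ii) If $U_b\ge0$ and $\mathrm E[U_b]\le u$, then*
$$\mathrm E\sup_{f\in\mathcal V}\frac{\sum_b\omega_bU_bf_b^2}{\sum_b\omega_bf_b^2}\le ud.$$

*Proof.* Each supremum is at most the sum of the numerator over an orthonormal basis for the denominator. In (i), conditioning on $Y$ and using (2) shows that each summand has mean at most one. In (ii), each has mean at most $u$. ∎

Call column $b$ *regular* if $\max_i|W_{ib}|\le A$. The first assertion below is the sensitivity bound of Langberg and Schulman (2010).

**Lemma 2.** *Fix $p\ge1$ and a set $I$ of columns. There are nonrandom $s_b$ with $\sum_{b\in I}s_b\le4^p(g+1)$ such that $e_b^p\le s_b\sum_{b'\in I}e_{b'}^p$ for all $\theta$ and $b\in I$. For large $A$, with high probability, the regular columns carry at least half of $\sum_{b\in I}e_b^p$ for every $\theta$.*

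*Proof.* Let $\theta^*$ minimize this sum, with value $m$ and distances $e_b^*$. Assign each column in $I$ to a nearest $\theta_k^*$, and let $n_b$ be the size of the group containing $b$.

Take any $\theta$, with sum $S\ge m$. Averaging the triangle inequality over the group of $b$ shows that its centre is within $2(S/n_b)^{1/p}$ of a coordinate of $\theta$. Hence we may take $s_b=4^p\{(e_b^*)^p/m+1/n_b\}$. The sum of $s_b$ over irregular columns has mean at most $4^p(g+1)N/A^2$, so it is at most $1/2$ with high probability. ∎

Apply Lemma 2 to all columns with $p=4g$. With high probability, every $\theta$ satisfying (3) has $\sum_be_b^{4g}\le C'c$. Putting $E_b=1+(C'cs_b)^{1/(4g)}$, we obtain for all such $\theta$
$$\langle e_b\rangle\le E_b\ \text{ for every }b,\qquad\text{where the }E_b\text{ are nonrandom and }\sum_bE_b^{4g}\le Cc. \tag{5}$$
Choose the constant $A_1\ge1$ so that this forces $E_b\le L$.

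Under $\mathrm H_0$, fix a *true* $\theta$, meaning one with all $e_b=0$. It satisfies (5). It also satisfies (3) with probability at least $1-1/A$, since the $b$th summand is at most $\prod_{i\le2g}W_{ib}^2$.

The next lemma lets us use only boundedly many integers $z$. Put $I_z=\{b:z-1/2\le\mu_b<z+1/2\}$.

**Lemma 3.** *If $\Delta_g>0$, there is a nonrandom set $\mathcal Z$ of at most $2g+1$ integers such that, for every $\theta$,*
$$\max_{z\in\mathcal Z}\sum_{b\in I_z}e_b^2\langle e_b\rangle^2\ge t:=\Delta_g/(10^4g).$$

*Proof.* For nonempty $I_z$ put $u_z=(t/|I_z|)^{1/4}$. Examine these integers in increasing order of $u_z$. Keep $z$ if $|z-z'|>4u_z$ for every $z'$ already kept, and stop if $2g+1$ have been kept. Let $\mathcal Z$ be the set of kept integers.

Suppose that some $\theta$ violates the claim. Then each kept $z$ is within $u_z+1/2$ of some $\theta_k$. If the same $\theta_k$ serves $z$ and an earlier $z'$, then $4u_z<2u_z+1$, so both integers are at distance less than one from $\theta_k$. Each $\theta_k$ therefore serves at most two integers. Thus at most $2g$ were kept, and all were examined.

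A discarded $z$ has a kept $z'$ with $1\le|z-z'|\le4u_z$ and $u_{z'}\le u_z$. Hence $e_b\le5u_z+1\le9u_z$ on $I_z$, and
$$\sum_{b\in I_z}e_b^2\le81t/u_z^2\le1296\,t/|z-z'|^2.$$
Summing gives $\Delta_g\le2gt(1+432\pi^2)<10^4gt$, a contradiction. ∎

### A.2 Part (c)

**Expansion.** Fix $\theta$ satisfying (5) and an admissible pair $(k,z)$. Put
$$d_b=\langle\mu_b-z\rangle,\qquad \phi_b=\phi(\mu_b),\qquad q_b=\prod_{i\ne k}(\mu_b-\theta_i)^2.$$
Since $|\theta_k-y|\le L/2$,
$$\tfrac14\min(|\mu_b-\theta_k|,L)\le|\phi_b|\le\min(|\mu_b-\theta_k|,\pi L). \tag{6}$$
Taylor's formula gives
$$\phi(X_{ib})=\phi_b+\psi'(\mu_b)W_{ib}+R_{ib},\qquad |R_{ib}|\le\min(|W_{ib}|,W_{ib}^2/L).$$
If $w_b=1$, then $d_b\le A+2+|W_{ib}|$ for each $i>2g$. Therefore
$$w_b\le Cd_b^{-2j}\prod_{i>2g}(1+W_{ib}^2). \tag{7}$$

Expand all $2g$ factors of $G_{k,z}$ around $\mu_b$. The terms with no explicit factor $W_{ib}$ sum to
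$$G^{(0)}=\sum_bw_bq_b(\phi_b+R_{2k-1,b})(\phi_b+R_{2k,b}).$$
The rest, $G^{(1)}$, consists of boundedly many sums $\sum_bf_bY_bW_{ib}$ with the following properties.

- $Y_b$ is $w_b$ times a product of $W$'s and $R$'s from distinct subjects other than $i$. It depends on $\theta$ only through $y$, and $\mathrm E[Y_b^2]\le Cd_b^{-2j}$.
- $f$ belongs to the span $\mathcal V$ of the vectors $(\mu_b^{n_1}\psi(\mu_b)^{n_2}\psi'(\mu_b)^{n_3})_b$ with $0\le n_1,n_2,n_3\le2g$.
- $|f_b|\le C\Omega_b^2$, where $\Omega_b=\min(\langle\mu_b-\theta_k\rangle,L)\prod_{i\ne k}\langle\mu_b-\theta_i\rangle$.

**The variance bound.** We claim that
$$\Omega_b\,d_b^{-j/2}\le C\langle e_b\rangle^g\,\delta^{1-g}\ell^{2-g}\prod_{i\ne k}a_i. \tag{8}$$
Admissibility gives $\delta\ell\le C$. Treating $\ell\le3$ and $\ell>3$ separately gives $\ell/a_i\le C/(\delta\ell)$. The triangle inequality gives
$$\langle\mu_b-\theta_i\rangle/a_i\le1+3d_b/a_i .$$

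Suppose first that $d_b\le3\ell\langle e_b\rangle$. Each of these $g-1$ ratios is then at most $C\langle e_b\rangle/(\delta\ell)$, and $\langle\mu_b-\theta_k\rangle\le4\ell\langle e_b\rangle$. This proves (8) in this case.

Otherwise let $\theta_m$ be nearest to $\mu_b$. Then $\langle z-\theta_m\rangle\ge d_b/\langle e_b\rangle>3\ell$, so $m\ne k$ and $a_m\ge2d_b/(3\langle e_b\rangle)$. The ratio with index $m$ is at most $C\langle e_b\rangle^2/d_b$. The other $g-2$ ratios are each at most $Cd_b/(\delta\ell)$, and the remaining factor of $\Omega_b$ is at most $L$. The product is at most
$$C\langle e_b\rangle^2\,d_b^{\,g-3}\,\delta^{1-g}\ell^{2-g}.$$
Since $j/2\ge g-3$, (8) follows. This is the step that requires $4g-6$ subjects.

Now $\sqrt c=c\delta^{2g}$, and either $g\ge4$ or $\ell\le2$. Hence (5) and (8) give
$$\Big(\sum_bd_b^{-2j}\Omega_b^4\Big)^{1/2}\le Cc\delta^2\Lambda/\ell^4. \tag{9}$$

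**Size.** Take the true $\theta$. By Lemma 1(i) and (9), $\mathrm E|G^{(1)}|\le Cc\delta^2\Lambda/\ell^4$. Only columns with $\mu_b=\theta_k$ contribute to $G^{(0)}$, and for these $\phi_b=0$ and $q_b\le\Lambda$. By (7),
$$\mathrm E|G^{(0)}|\le Cc\Lambda L^{-2}\ell^{-2j}\le Cc\delta^2\Lambda/\ell^4.$$
Thus (4) fails at $(k,z)$ with probability at most $C/(A_2\ell^2)$. These probabilities sum to at most $C/A_2$, so the size is at most $\alpha$ for large $A$ and $A_2$.

**Power.** Suppose that $\Delta_g\ge Kc\delta^2$ with $K$ large. We show that, with high probability, every $\theta$ satisfying (5) violates (4). We may assume that such a $\theta$ exists, so that the $\mu_b$ lie in $g$ nonrandom intervals of length $2L$.

We first choose $(k,z)$, depending on $\theta$.

- If $g\le3$, choose $k$ so that the columns nearest to $\theta_k$ carry at least a fraction $1/g$ of $\sum_be_b^2$. Let $z$ be the integer nearest to $\theta_k$.
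- If $g\ge4$, take $z\in\mathcal Z$ from Lemma 3. Choose $k$ so that the columns nearest to $\theta_k$ carry at least a fraction $1/g$ of the sum of $e_b^2$ over the regular columns in $I_z$. Then $\ell\le2L$ by (5).

In the second case, $\langle e_b\rangle\le2\ell$ on $I_z$, and we apply Lemma 2 with $p=2$ to each $I_z$, $z\in\mathcal Z$. In both cases, the selected columns have $w_b=1$ and $\sum e_b^2\ge\Delta_g/(C\ell^2)$.

Selected columns with $e_b<\delta$ exist only if $\ell\le3$, so they contribute at most $9c\delta^2/\ell^2$ to this sum. The others satisfy $|\mu_b-\theta_i|\ge a_i/4$ for $i\ne k$, and $|\phi_b|\ge e_b/4$ by (6). Therefore
$$S:=\sum_bw_bq_b\phi_b^2\ \ge\ \Delta_g\Lambda/(C\ell^2). \tag{10}$$

The chosen $\theta_k$ is within $L$ of some $\mu_b$, so $y$ lies in a nonrandom set of size at most $6g$. Also, either $z\in\mathcal Z$, or $j=0$ and the statistic does not involve $z$. We can thus apply Lemma 1 to every possible choice. Part (i) and (9) give, with high probability and uniformly in $\theta$,
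$$|G^{(1)}|\le Cc\delta^2\Lambda/\ell^2.$$
Put $U_b=\prod_{i\le2g}(1+W_{ib}^2)$. Part (ii), applied conditionally on the $w_b$, likewise gives $\sum_bw_bU_bq_b\phi_b^2\le C_1S$ for a constant $C_1\ge1$.

Let $\gamma=1/(2C_1)$. If $|\phi_b|\ge1/(\gamma L)$, then
$$|(\phi_b+R_{2k-1,b})(\phi_b+R_{2k,b})-\phi_b^2|\le\gamma U_b\phi_b^2.$$
These columns contribute at most $S/2$ to $|G^{(0)}-S|$.

For the other columns, the same difference is at most $U_b/(\gamma L^2)$. For large $c$, (6) shows that they satisfy $|\mu_b-\theta_k|\le\min(1,C\delta)$, so $q_b\le C\Lambda$ and $d_b\ge\ell/2$. By (7), they contribute at most
$$C\delta^2\Lambda\ell^{-2j}\sum_b\prod_{i\le N}(1+W_{ib}^2).$$
The sum does not depend on $\theta$, and is at most $Cc$ with high probability. Altogether,
$$G_{k,z}(\theta)\ge S/2-Cc\delta^2\Lambda/\ell^2.$$
By (10), this violates (4) for large $K$. Since $c\delta^2=c^{1-1/(2g)}$, part (c) follows for $r=1$. ∎

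### A.3 Part (b)

Use $2g$ subjects. Put $h_0=c^\eta$ and $h_s=h_{s-1}^{4g+1}$, so that $h_g=c^{1/(4g+4)}$. Given $\theta$ and $k$, choose $s\in\{1,\dots,g\}$ such that no $|\theta_i-\theta_k|$ lies in $(4h_{s-1},4h_s]$. Write $h=h_{s-1}$, $H=h_s$ and $J=\{i:|\theta_i-\theta_k|\le4h\}$. Define
$$G_k'(\theta)=\sum_b1\Big\{\max_{i\le2g}|X_{ib}-\theta_k|\le2H\Big\}\prod_{i\in J}(X_{2i-1,b}-\theta_i)(X_{2i,b}-\theta_i).$$
Reject unless some $\theta$ satisfies (3) and $\max_kG_k'(\theta)\le ch_0^{-2g}$.

Let $z$ be the integer nearest to $\theta_k$, and let $B=\{b:|\mu_b-z|\le H\}$. We claim that, with high probability, for all $k$ and all $\theta$ satisfying (5),
$$\Big|G_k'(\theta)-\sum_{b\in B}\prod_{i\in J}(\mu_b-\theta_i)^2\Big|\le Cch^{2g}/H\le Cch_0^{-2g-1}. \tag{11}$$

First replace the indicator by $1\{b\in B\}$. The two can differ in three ways.

1. If $b\in B$, then some $|W_{ib}|\ge H/2$.
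2. If $b\notin B$ and $|\mu_b-\theta_k|\le3H$, then $e_b\ge H/2$.
3. If $|\mu_b-\theta_k|>3H$, then every $|W_{ib}|\ge H$.

In the first two cases, $|\mu_b-\theta_i|\le3e_b+8h$ for $i\in J$. In the third, each factor of the product has absolute value at most $3H$. In every case, the factor from subject $i$ is bounded by $ChE_b\langle W_{ib}\rangle$. The replacement therefore costs at most
$$\frac{Ch^{2g}}H\sum_bE_b^{2g}\Big(E_b+\sum_i|W_{ib}|\Big)\prod_i\langle W_{ib}\rangle .$$
The sum does not depend on $\theta$ and has mean at most $Cc$.

The remaining error is a combination, with coefficients $O(h^{2g})$, of sums
$$\sum_{b\in B}(\mu_b-z)^n\prod_{i\in I}W_{ib},\qquad n\le2g,\quad \emptyset\ne I\subset\{1,\dots,2g\}.$$
Their second moments, summed over all integers $z$, total at most $CcH^{4g+1}$. With high probability, all these sums are therefore bounded by $C\sqrt c\,H^{2g+1}\le Cc/H$. This proves (11).

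For the true $\theta$, the sum over $B$ in (11) vanishes, which controls the size. Now suppose that $\Delta_g\ge c/h_0$. By (5), columns with $e_b\notin[1/h_0,h_0]$ contribute $O(c/h_0^2)$ to $\sum_be_b^2$. Every other column belongs to the set $B$ of its nearest $\theta_k$, and contributes at least $e_b^2h_0^{2-2g}$ to the corresponding sum in (11). For some $k$, that sum is thus at least $ch_0^{1-2g}/(2g)$. Hence the test rejects with high probability. ∎

### A.4 Reduction to one row

**Lemma 4.** *For fixed $r$ and $g$, there are a constant $C$ and a finite set $\mathcal D$ of unit vectors such that $\Delta_g(M)\le C\max_{u\in\mathcal D}\Delta_g(u^TM)$ for all $c$ and $M$.*

*Proof.* A union bound on the sphere gives $\kappa>0$ such that, for any $g^{2r}$ unit vectors $v$, some unit $u$ has $|u^Tv|\ge2\kappa$ for all of them. Let $\mathcal D$ be a $\kappa$-net of the sphere that contains the coordinate vectors, and let $t$ be the maximum in the statement.

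Approximating each row separately gives a matrix $M'$ with at most $g^r$ distinct columns and $\|M-M'\|_F^2\le rt$. Some $u\in\mathcal D$ preserves at least a fraction $\kappa$ of every distance between these columns. A within-group sum of squares is a nonnegative combination of squared pairwise distances, so $\Delta_g(M')\le\Delta_g(u^TM')/\kappa^2$. Hence $\Delta_g(M)^{1/2}\le\sqrt{rt}+(\sqrt t+\sqrt{rt})/\kappa$. ∎

Left multiplication by a contraction preserves both (2) and $\mathrm H_0$. Applying the one-row tests to each $u^TX_i$ at level $\alpha/|\mathcal D|$ completes the proof of Theorem 1.

## Appendix B: Upper Bound in Theorem 2

Constants now depend only on $g$ and $\alpha$, and $\|\cdot\|$ denotes the Euclidean or operator norm. Put $n=\min(r,c)$, and let $J\ge1$ be the least integer with $(3/2)^J\ge\log_2n$.

The assumption on $N$ gives $N\ge2(2J+N_g+1)$. We can therefore form disjoint batches of subjects: two of size at least $N2^{-j}/8$ for each $j\le J$, and $N_g+1$ of size at least $N/(4N_g+4)$. Step 1 uses a separate division of the sample into $2g+2$ batches of equal size, and need not be independent of the later steps.

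Replace the batches by their averages and rescale. The pair with index $j$ then has covariance bound $2^j$, and all other batches have bound one. It suffices to detect
$$\Delta_g(M)\ge K\{\sqrt{rc}+c^{1-1/(2g)}\}$$
for a large constant $K$. We reject if Step 1 or Step 4 rejects.

**Step 1: a test of rank.** Let $s_1\ge s_2\ge\cdots$ be the singular values of $M$, and let $\pi_k$ be the $k$th elementary symmetric function of their squares. For $k\le g+1$, let $Y$ be the compression of $X_1\otimes\cdots\otimes X_k$ to antisymmetric tensors. Then $\mathrm E[Y]=\wedge^kM$ and $\|\mathrm E[Y]\|_F^2=\pi_k$. With an independent copy $Y'$, the statistic $\hat\pi_k=\mathrm{tr}(Y^TY')$ is unbiased for $\pi_k$.

Expand $Y$ into uncorrelated terms according to which factors are noise. A term with $m\geq1$ noise factors is a linear image of their tensor product, which has dimension $(rc)^m$ and covariance at most the identity. The map tensors with $\wedge^{k-m}M$ and then projects, so its squared norm is at most $\pi_{k-m}$. The covariance $\Gamma$ of $Y$ therefore satisfies
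$$\|\Gamma\|_F\le C\sum_{m=1}^k(rc)^{m/2}\pi_{k-m},\qquad \mathrm{Var}[\hat\pi_k]\le\|\Gamma\|_F^2+2\pi_k\|\Gamma\|_F .$$

Put $\tau=K_0\sqrt{rc}$, $F_k=\pi_k/\tau^k$ and $F=\max_{0\le k\le g+1}F_k$. Let $\hat F_k=\hat\pi_k/\tau^k$ and $\hat F_0=1$. Then $\mathrm{Var}[\hat F_k]\le CF^2/K_0$. For large $K_0$, all errors $|\hat F_k-F_k|$ are at most $F/10$ with high probability. Reject if $\hat F_{g+1}>\frac12\max_{k\le g}\hat F_k$.

Under $\mathrm H_0$ we have $F_{g+1}=0$, so the size is controlled. Since $(k+1)\pi_{k+1}\ge\pi_k\sum_{i>k}s_i^2$, the condition $\sum_{i>g}s_i^2\ge(g+1)\tau$ forces $F=F_{g+1}$, and hence rejection with high probability. For the power analysis we may thus assume that
$$M=M_0+M_1,\qquad\|M_1\|_F^2\le C\sqrt{rc}, \tag{12}$$
where $M_0$ is the singular value decomposition of $M$ truncated at rank $g$.

**Step 2: reduction to $r\le c$.** If $r>c$, take one batch $Z=M+W$. Multiply the other batches on the left by $B^T$, where $B=Z(Z^TZ+rI_c)^{-1/2}$ is a contraction. Let $U$ and $V$ contain the left and right singular vectors of $M_0$. By Markov's inequality, with high probability
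$$\|U^TWV\|\le C,\qquad\|WV\|^2\le Cr,\qquad\|B^TM_1\|_F^2\le\|M_1^TM_1+W^TM_1\|_F^2/r\le Cc.$$

For large $K$, (12) shows that every partition into at most $g$ groups has a unit vector $x_0$ in the range of $P$ with $t:=\|M_0x_0\|^2\ge\Delta_g(M)/(4g)$. Put $x=VV^Tx_0$ and $v=M_0x_0=Mx$. By the Cauchy–Schwarz inequality,
$$\|B^Tv\|^2\ge\frac{(v^TZx)^2}{\|Zx\|^2+r\|x\|^2}\ge\frac{(t-C\sqrt t)^2}{2t+Cr}\ge Kc/C.$$
Together with the bound on $B^TM_1$, this gives $\Delta_g(B^TM)\ge Kc/C$ for large $K$. The new mean is $c\times c$ and again satisfies (12). After changing constants, we may assume that $r=n\le c$.

**Step 3: reduction to $2g+1$ rows.** We discard directions in stages, using fresh data at each stage, as Haupt, Castro and Nowak (2011) do for coordinates. Put $k_0=n$ and $k_j=\lceil n2^{-(3/2)^j}\rceil$, so that $k_J=1$. At stage $j$, let $X'$ and $X''$ be the $j$th pair of batches. Project all batches onto the $k_j+2g$ leading left singular vectors of $X'X''^T$, and use these vectors as row coordinates. If there are already at most $k_j+2g$ rows, do nothing.

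Condition on the earlier stages, and let $k\le k_{j-1}+2g$ be the current number of rows. Truncate the current mean at rank $g$, writing it as $S+T$, where $S$ has singular vectors $U$ and $V$. Projection does not increase singular values, so $\|T\|_F^2\le\tau_0:=C\sqrt{nc}$.

Let $\Pi$ be the new projection. Put $\beta_j=\|(I-\Pi)S\|$ and $t=\|(I-\Pi)X'X''^T\|$. Let $W'$ and $W''$ be the two noise matrices. The matrices $X'X''^T$ and $(T+W')(T+W'')^T$ differ by a matrix of rank at most $2g$. Therefore
$$t\le\|(T+W')(T+W'')^T\|_F/\sqrt{k_j}.$$

If $\beta_j>0$, choose unit vectors $v$ and $x$ with $\Pi v=0$ and $S^Tv=\beta_jx$, and put $u=UU^Tv$. Since $Tx=0$ and $T^Tu=0$,
$$t\ge v^TX'X''^Tu=\beta_j^2+\beta_j(v^TW'x+u^TW''x)+v^T(T+W')W''^Tu.$$
It follows that
$$\beta_j^2\le2t+(\|W'V\|+\|W''V\|)^2+2\|(T+W')W''^TU\|.$$
Independence and the covariance bound give
$$\begin{aligned}
\mathrm E\|(T+W')(T+W'')^T\|_F^2&\le(\tau_0+2^jk\sqrt c)^2,\\
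\mathrm E\|(T+W')W''^TU\|_F^2&\le g2^j(\tau_0+2^jkc)\le g(\tau_0+2^jk\sqrt c)^2/k,\\
\mathrm E\|W'V\|_F^2+\mathrm E\|W''V\|_F^2&\le2g2^jk.
\end{aligned}$$
At a nontrivial stage $k_j\le\min(k,c)$, so
$$\mathrm E[\beta_j^2]\le C(\tau_0+2^jk_{j-1}\sqrt c)/\sqrt{k_j}.$$
The definition of $k_j$ gives $\sum_{j\le J}k_j^{-1/2}\le C$ and $k_{j-1}/\sqrt{k_j}\le2\sqrt n\,2^{-(3/2)^{j-1}/4}$. Hence $\sum_j\mathrm E[\beta_j^2]\le C\sqrt{nc}$.

At stage $j$, the sum of the $g$ largest squared singular values of the mean decreases by at most $g\beta_j^2$, because
$$\|\Pi(S+T)V\|_F^2=\|\Pi S\|_F^2\ge\|S\|_F^2-g\beta_j^2.$$
Let $\Pi_*$ be the projection onto the final subspace. By (12), with high probability
$$\|M-\Pi_*M\|_F^2=\|M\|_F^2-\|\Pi_*M\|_F^2\le\tau_0+g\sum_j\beta_j^2\le C\sqrt{nc}.$$
For large $K$, this gives $\Delta_g(\Pi_*M)\ge\Delta_g(M)/4$.

**Step 4: the final test.** The remaining $N_g$ batches now have at most $2g+1$ rows. Conditionally on Steps 2 and 3, they satisfy (2), and they satisfy $\mathrm H_0$ if the original data do. Under the alternative, with high probability their mean has $\Delta_g\ge Kc^{1-1/(2g)}/C$. Applying the test of Theorem 1(c) with a sufficiently small error level completes the proof. ∎
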